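# OPTIMAL RESOLVENT COMPLEXITY OF A SYSTEM OF GENERALIZED NONLINEAR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We determine how many resolvent evaluations a deterministic method needs for the two-step system of Liu, Zhu, Kang, and Kim, with step sizes $\rho,\beta$ and loads $f,g$. Suppose that the single-valued part is $\mu I$ and $\rho,\beta<1/\mu$, so that their fixed point mapping has contraction factor $\theta=(1-\mu\rho)(1-\mu\beta)$. In dimension at least $4n+1$, we find the least worst-case error after $2n$ evaluations within a factor $(1+\sqrt{1-\theta})^{1/2}$. The lower bound holds already for projections onto a single simplex. In infinite dimensions, the worst error over all step sizes after $N$ evaluations is asymptotic to $\|f-g\|/(8e\mu N)$. For a general $\mu$-strongly monotone, $L$-Lipschitz single-valued part, we give an explicit accelerated algorithm. In infinite dimensions and for $\rho+\beta\le\mu/(2L^2)$, it is optimal up to a constant factor among methods started at the solution of the averaged problem.

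## 1. Introduction

Two-step systems of variational inequalities were studied by Verma [13], Wu et al. [15], and Nie et al. [8]. Liu et al. [5] extended them to a maximal monotone mapping $M$, and proved that an Ishikawa iteration converges by showing that a certain mapping is a $\theta$-contraction. Their two equations contain the same mappings and differ only in the step sizes and the loads $f,g$. For equal loads the system collapses to a single inclusion, as Saeidi [10] observed for Verma's system. It is natural to ask whether unequal loads make the problem harder, and how far the factor $\theta$ can be lowered.

The closest lower bounds known to us concern coupled convex problems. Arjevani and Shamir [1] and Woodworth and Srebro [14] divide a chain of Nesterov's type [7] between different functions. Hanzely et al. [3] prove a proximal lower bound for functions coupled by a quadratic penalty. Park and Ryu [9] obtain exact bounds for one resolvent with a fixed step, and [17] treats Douglas–Rachford projection oracles. These bounds do not settle our question, because we have a single mapping $M$ whose resolvents are available at every step size. Indeed, if the single-valued part is $\mu I$ and $M$ is linear, two resolvent evaluations solve the system exactly (Remark 3.7).

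We construct a simplex that carries the two halves of a chain on two parallel faces. When the single-valued part is $\mu I$ and $\rho,\beta<1/\mu$, it shows that in infinite dimensions the best factor per two evaluations for deterministic methods is
$$\omega=\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}}.$$
It also gives the constant in front of this rate, asymptotically exactly for small steps (Theorem 3.5). Consequently no method converges geometrically uniformly in the step sizes: the optimal uniform error is asymptotic to $\|f-g\|/(8e\mu N)$ (Corollary 3.6). For general single-valued parts and small steps, the number of evaluations per digit of accuracy can be reduced to the order of the square root of the number given by [5], and no further (Theorem 3.10).

The alternating chain and the resisting oracle [6] are known tools, as are the splitting methods [2, 4, 12] behind our upper bounds. The new ingredients are the simplex, a starting rule that matches it, and a reformulation of the system in three variables.

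## 2. Preliminaries

Let $H$ be a real Hilbert space, let $M:H\to2^H$ be maximal monotone, and put $J_\gamma=(I+\gamma M)^{-1}$ for $\gamma>0$. Let $A:H\to H$ be $\mu$-strongly monotone and $L$-Lipschitz. Given $\rho,\beta>0$ and $f,g\in H$, we seek $x,y\in H$ with
$$0\in\rho(Ay-f)+x-y+\rho Mx,\qquad 0\in\beta(Ax-g)+y-x+\beta My.\tag{2.1}$$
This is the system of [5] at a fixed parameter value, with $A=S-T$. The hypotheses of [5, Theorem 3.4] give $\mu=b-a$, $L=s+t$, and
$$\max\{\rho,\beta\}<2\mu/L^2.\tag{2.2}$$
If $M$ is the normal cone $N_K$ of a nonempty closed convex set $K$, every $J_\gamma$ is the projection $P_K$, and (2.1) is the system of [15]. We write $D=\|f-g\|$.

By the *model case* we mean $A=\mu I$ and $\rho,\beta<1/\mu$. It satisfies the hypotheses of [5] with $S=-aI$, $T=-(\mu+a)I$, and $a>0$ small. In this case put
$$p=1-\mu\rho,\quad q=1-\mu\beta,\quad\theta=pq,\quad\sigma=\sqrt{1-\theta},\quad\omega=\frac{1-\sigma}{1+\sigma},$$
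$$\Lambda=\frac{\mu\rho\beta D}{2\sigma^2}\cdot\frac{1-\mu\max\{\rho,\beta\}}{\sigma+\mu\max\{\rho,\beta\}}.\tag{2.3}$$
Replacing $(\rho,\beta,f,g,M)$ by $(\mu\rho,\mu\beta,f/\mu,g/\mu,M/\mu)$ changes neither these numbers nor the solution. So we may take $\mu=1$, and (2.1) becomes
$$x=J_\rho(py+\rho f),\qquad y=J_\beta(qx+\beta g).\tag{2.4}$$
This system has a unique solution because $pq<1$. It is symmetric under the *interchange* $(x,f,\rho)\leftrightarrow(y,g,\beta)$.

**Definition 2.1.** A *call* chooses $\gamma>0$ and $w\in H$ and receives $J_\gamma w$. A *method* makes calls and returns a pair $(\hat x,\hat y)$. Each call and the output may be arbitrary deterministic functions of $A,\rho,\beta,f,g$ and the earlier answers. The *error* is $\max\{\|\hat x-x\|,\|\hat y-y\|\}$.

In the model case, $E_N$ is the infimum, over methods making at most $N$ calls, of the supremum of the error over all maximal monotone $M$. We write $E_N^{\rm s}$ when $M$ ranges only over normal cones of finite-dimensional simplices.

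No initial distance bound or linear span condition is assumed. We will also use Tseng's iteration, whose rate we recall with a proof.

**LEMMA 2.2** (cf. [12]). *On a Hilbert space, let $G$ be $\mu'$-strongly monotone and $L'$-Lipschitz, let $B$ be maximal monotone, and let $z^*$ be the unique zero of $G+B$. With $\gamma=1/(2L')$, set*
$$\bar z=(I+\gamma B)^{-1}(z-\gamma Gz),\qquad z^+=\bar z-\gamma(G\bar z-Gz).\tag{2.5}$$
*Then $\|z^+-z^*\|^2\le(1-3\mu'/(8L'))\|z-z^*\|^2$.*

*Proof.* We have $z-z^+\in\gamma(G+B)\bar z$ and $\|z^+-\bar z\|\le\frac12\|z-\bar z\|$. Hence
$$\begin{aligned}\|z^+-z^*\|^2&=\|z-z^*\|^2-\|z-\bar z\|^2+\|z^+-\bar z\|^2-2\langle z-z^+,\bar z-z^*\rangle\\&\le\|z-z^*\|^2-\tfrac34\|z-\bar z\|^2-\tfrac{\mu'}{L'}\|\bar z-z^*\|^2.\end{aligned}$$
Now use $\mu'\le L'$ and $\|z-z^*\|^2\le2\|z-\bar z\|^2+2\|\bar z-z^*\|^2$. □

## 3. Main results

We first treat the model case, and then general $A$. Until Lemma 3.8 we are in the model case, and all computations use $\mu=1$. Put $\tilde p=p/(1+\sigma)$ and $\tilde q=q/(1+\sigma)$. Then
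$$\tilde p\tilde q=\omega,\qquad q\tilde p=p\tilde q=1-\sigma.\tag{3.1}$$
Define
$$z_-=\frac{\beta g+\tilde q\rho f}{\beta+\tilde q\rho},\qquad z_+=\frac{\rho f+\tilde p\beta g}{\rho+\tilde p\beta}.$$
Since $\omega<1$, the points $g,z_-,z_+,f$ lie on a line in this order. From $\sigma^2=\rho+\beta-\rho\beta$ we get $\beta+\tilde q\rho=\sigma(\sigma+\beta)/(1+\sigma)$, and symmetrically for $\rho+\tilde p\beta$. Therefore
$$\kappa_-:=\frac\beta2\|z_--g\|=\frac{\rho\beta qD}{2\sigma(\sigma+\beta)},\qquad\kappa_+:=\frac\rho2\|f-z_+\|=\frac{\rho\beta pD}{2\sigma(\sigma+\rho)}.\tag{3.2}$$
Thus $\kappa:=\min\{\kappa_-,\kappa_+\}=\sigma\Lambda$, and $\kappa=\kappa_-$ if $\beta\ge\rho$.

**LEMMA 3.1.** *Let $R_1=2J_{\rho/\sigma}-I$, $R_2=2J_{\beta/\sigma}-I$, and*
$$\Phi(\xi)=c_1+\tilde pR_2(c_2+\tilde qR_1\xi),\qquad c_1=\frac{\rho f+\tilde p\beta g}{\sigma},\quad c_2=\frac{\beta g+\tilde q\rho f}{\sigma}.$$
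*Then $\Phi$ is an $\omega$-contraction. Its fixed point $\xi$ gives the solution of (2.4) through*
$$x=J_{\rho/\sigma}\xi,\qquad py=(1-\sigma)x+\sigma\xi-\rho f.\tag{3.3}$$

*Proof.* The mappings $R_1,R_2$ are nonexpansive, so $\Phi$ is an $\omega$-contraction. For the solution $(x,y)$, put
$$u=py+\rho f-x\in\rho Mx,\qquad u'=qx+\beta g-y\in\beta My,$$
and let $\xi=x+u/\sigma$ and $\eta=y+u'/\sigma$. Then (3.3) holds and $R_2\eta=y-u'/\sigma$. By (3.1),
$$\sigma\tilde pR_2\eta=py-(1-\sigma)x-\tilde p\beta g=\sigma\xi-\sigma c_1.$$
Symmetrically, $\eta=c_2+\tilde qR_1\xi$. Hence $\Phi(\xi)=\xi$. □

*Remark 3.2.* Iterating $\Phi$ is a sequential form of Peaceman–Rachford splitting [2, 4], and $\omega$ is Young's overrelaxation factor [16]. By comparison, take $M=0$ and no error terms in [5, Algorithm 3.3]. Its $k$th step multiplies the error in $x$ by $1-a_k+a_k\theta(1-b_k+b_k\theta)$. This is at least $\theta^2$, and at least $\theta$ if $b_k=0$. So that algorithm gains at best $\theta$ per two calls. As $\sigma\to0$, we have $\log(1/\theta)\sim\sigma^2$ but $\log(1/\omega)\sim2\sigma$.

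The next algorithm chooses its first call so that it reveals a value of $\Phi$. It then moves to the center of the resulting localization ball, a device used for contractions in [11].

**Algorithm 3.3.** Let $n\ge1$. After an interchange, assume $\beta\ge\rho$.

1. Compute $x_*=J_1z_-$. Replace $x,y,f,g,M$ by
$$x-x_*,\quad y-x_*,\quad f-z_-,\quad g-z_-,\quad M(\cdot+x_*)-(z_--x_*).$$
2. With the new data, set $\xi_1=c_1/(1-\omega^2)$ and $\xi_{k+1}=\Phi(\xi_k)$ for $1\le k<n$.
3. Obtain $(\hat x,\hat y)$ from (3.3) with $\xi_n$ in place of $\xi$, and add $x_*$ to both components.

Step 1 preserves (2.4), and each resolvent of the new mapping costs one call. The algorithm therefore makes $1+2(n-1)+1=2n$ calls.

We now construct the hard instance. Let $m\ge1$, let $e_0,\dots,e_m$ be orthonormal, and let $f=\phi e_0$ and $g=-\psi e_0$. Suppose that $\tau,\Gamma>0$ satisfy
$$\tilde p\,\Gamma\le\tau(\rho\phi-p\tau),\qquad\Gamma\le\tau(\beta\psi-\tau).\tag{3.4}$$
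Put $h_j=\sqrt{\Gamma/\sigma}$ for $1\le j<m$ and $h_m=\sqrt\Gamma/\sigma$. For $0\le k\le m+1$ define
$$v_k=\sum_{j=1}^{\min\{k,m\}}h_je_j-\begin{cases}0,&k\text{ even},\\\tau e_0,&k\text{ odd}.\end{cases}\tag{3.5}$$
Let $K_k=\operatorname{conv}\{v_0,\dots,v_k\}$ and $K=K_{m+1}$. Consecutive differences of the $v_k$ are linearly independent, so $K$ is a simplex.

**LEMMA 3.4.** *The simplex $K$ has the following properties.*

(a) *If $w\perp e_1,\dots,e_m$ and $\langle w,e_0\rangle\ge0$, then $P_Kw=0$.*

(b) *If $1\le k\le m$ and $w\perp e_k,\dots,e_m$, then $P_Kw=P_{K_k}w$.*

(c) *For $M=N_K$, the solution of (2.4) satisfies*
$$\langle y,e_m\rangle=\omega^{n-1}\frac{\sqrt\Gamma}{\sigma}\ \text{ if }m=2n-1,\qquad\langle x,e_m\rangle=\tilde p\,\omega^{n-1}\frac{\sqrt\Gamma}{\sigma}\ \text{ if }m=2n.$$

*Proof.* Part (a) follows from $v_0=0$ and $\langle w,v_k\rangle\le0$ for all $k$.

For (b), write $P_Kw$ as a convex combination of vertices. Replace each $v_l$ with $l>k$ by whichever of $v_{k-1},v_k$ has an index of the same parity as $l$. Coordinates $0,\dots,k-1$ are unchanged. Coordinates $k,\dots,m$ stay nonnegative and do not increase. The new point lies in $K_k$ and is no farther from $w$, so it equals $P_Kw$.

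For (c), put $\alpha_0=\alpha_1=1$. For $1\le j<m$, let $\alpha_{j+1}=\tilde p\alpha_j$ if $j$ is odd and $\alpha_{j+1}=\tilde q\alpha_j$ if $j$ is even. Let $\alpha_{m+1}=p\alpha_m$ if $m$ is odd and $\alpha_{m+1}=q\alpha_m$ if $m$ is even. Finally, let $\alpha_{m+2}=\alpha_{m+3}=0$. This sequence is nonincreasing, so
$$x=\sum_{k\text{ even}}(\alpha_k-\alpha_{k+2})v_k,\qquad y=\sum_{k\text{ odd}}(\alpha_k-\alpha_{k+2})v_k$$
are convex combinations of the even and the odd vertices, respectively. Their coordinates are $(x_0,y_0)=(0,-\tau)$ and, for $1\le j\le m$,
$$(x_j,y_j)=\begin{cases}h_j(\alpha_{j+1},\alpha_j),&j\text{ odd},\\h_j(\alpha_j,\alpha_{j+1}),&j\text{ even}.\end{cases}\tag{3.6}$$

We show that this pair is the solution. Put $u=py+\rho f-x$ and $u'=qx+\beta g-y$. Write $\alpha'_j=\alpha_j$ for $j\le m$ and $\alpha'_j=0$ for $j>m$. Then $u_0=\rho\phi-p\tau$, $u'_0=\tau-\beta\psi$, and for $1\le j\le m$,
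$$(h_ju_j,h_ju'_j)=\begin{cases}\Gamma(\alpha'_{j+1},-\alpha'_j),&j\text{ odd},\\\Gamma(-\alpha'_j,\alpha'_{j+1}),&j\text{ even}.\end{cases}$$
For $j<m$ this follows from (3.1) and $\sigma h_j^2=\Gamma$. For $j=m$ it follows from $pq=1-\sigma^2$ and $\sigma^2h_m^2=\Gamma$.

The inner products with the vertices now telescope. For even $k$,
$$\langle u,v_k\rangle=0,\qquad\langle u',v_k\rangle=\Gamma(\alpha'_{k+1}-1)\le0.$$
For odd $k$ we have $\alpha'_{k+1}\le\tilde p$, so (3.4) gives
$$\langle u,v_k\rangle=\Gamma\alpha'_{k+1}-\tau(\rho\phi-p\tau)\le0,\qquad\langle u',v_k\rangle=\tau(\beta\psi-\tau)-\Gamma\ge0.$$
Thus every even vertex maximizes $\langle u,\cdot\rangle$ on $K$, and every odd vertex maximizes $\langle u',\cdot\rangle$ on $K$. Hence $u\in N_K(x)$ and $u'\in N_K(y)$, which is (2.4). Part (c) follows from (3.6) with $j=m$. □

**THEOREM 3.5.** *In the model case, let $n\ge1$ and $\dim H\ge4n+1$. Then*
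$$\frac{\Lambda\,\omega^{n-1}}{\sqrt{1+\sigma}}\le E^{\rm s}_{2n}\le E_{2n}\le\Lambda\,\omega^{n-1}.\tag{3.7}$$
*Algorithm 3.3 satisfies the upper bound in every Hilbert space.*

*Proof.* After step 1 of Algorithm 3.3, we have $0\in M0$ and $c_2=0$. Hence $\Phi(0)=c_1$. Also $\beta g=-\tilde q\rho f$, so (3.2) gives
$$\|c_1\|=\frac{(1-\omega)\rho\|f\|}{\sigma}=\frac{2(1-\omega)\kappa}{\sigma\tilde q}.$$
The fixed point satisfies $\|\xi-c_1\|\le\omega\|\xi\|$. Completing the square and using $1+\omega=2/(1+\sigma)$, we obtain
$$\|\xi-\xi_1\|\le\frac{\omega\|c_1\|}{1-\omega^2}=\frac{2\tilde p\kappa}{\sigma(1+\omega)}=p\Lambda.$$
So $\|\xi_n-\xi\|\le p\Lambda\omega^{n-1}$. By (3.3), the errors in $x$ and in $py$ are both at most $\|\xi_n-\xi\|$. This proves the upper bound.

For the lower bound, assume $f\ne g$ and fix a method. We may assume that it makes exactly $2n$ calls. For normal cones, (2.4) is invariant under a common translation of $K,f,g,x,y$, so we may choose the origin. Let $z$ be the orthogonal projection of the first query point onto the line through $f$ and $g$.

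*Case 1: $z\in[z_-,z_+]$.* Answer the first two calls with $z$. Let $w$ be the second query point. After an interchange, assume $\langle w-z,f-g\rangle\ge0$. Take $z$ as origin and $e_0=(f-g)/D$. By (3.2), $\rho\phi\ge2\kappa$ and $\beta\psi\ge2\kappa$. Therefore (3.4) holds with $\tau=\kappa$ and $\Gamma=\kappa^2$. Take $m=2n-1$. The coordinate in Lemma 3.4(c) equals $\Lambda\omega^{n-1}$.

*Case 2: $z\notin[z_-,z_+]$.* After an interchange, assume that $z$ lies beyond $z_+$ in the direction $f-g$. Answer the first call with $z_+$. Take $z_+$ as origin and $e_0=(f-g)/D$, so that $\rho\phi=\tilde p\beta\psi=2\kappa_+$. Choose
$$\tau=\frac{\kappa_+}{p},\qquad\Gamma=\frac{\kappa_+^2}{p\tilde p}.$$
The first inequality in (3.4) is an equality, and the second follows from $\tilde p\le p$. Take $m=2n$. The coordinate in Lemma 3.4(c) equals
$$\frac{\kappa_+\omega^{n-1}}{\sigma\sqrt{1+\sigma}}\ge\frac{\Lambda\omega^{n-1}}{\sqrt{1+\sigma}}.$$

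In both cases $m-1$ calls remain. At the $k$th of them, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all query points so far, including the current one. Answer with the projection onto $K_k$, which depends only on $e_0,\dots,e_k$. At the end, choose a unit vector $e_m$ orthogonal to $e_0,\dots,e_{m-1}$ and to all $2n$ query points. These choices are possible because $m+2n\le4n<\dim H$.

By Lemma 3.4(a) and (b), all the answers are correct for $K$. They are also correct for the simplex built with $-e_m$ in place of $e_m$. The method returns the same pair for both simplices. In one component, the two solutions are at distance at least twice the coordinate computed above. So the error on one of the simplices is at least that coordinate. □

**COROLLARY 3.6.** *Let $A=\mu I$, let $H$ be infinite-dimensional, and fix $\rho_0\in(0,1/\mu]$. Then*
$$\lim_{N\to\infty}N\sup_{0<\rho,\beta<\rho_0}E_N=\lim_{N\to\infty}N\sup_{0<\rho,\beta<\rho_0}E^{\rm s}_N=\frac{\|f-g\|}{8e\mu}.$$

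*Proof.* The Cauchy–Schwarz inequality gives $\sqrt{\rho\beta}\le1-\sqrt\theta$, and clearly $\max\{\rho,\beta\}\ge1-\sqrt\theta$. Thus, for fixed $\sigma$, the number $\Lambda$ is largest when $\rho=\beta$. In that case $\sigma^2=\rho(2-\rho)$ and
$$\Lambda=\frac{\sigma D}{8}\cdot\frac{4(1-\rho)}{(2-\rho)^2}\cdot\frac{\sigma}{\sigma+\rho}.$$
The last two factors are at most $1$ and tend to $1$ as $\sigma\to0$. Since $\omega\le e^{-2\sigma}$, for all step sizes and all $n\ge2$ we have
$$E_{2n}\le\frac D8\,\sigma e^{-2\sigma(n-1)}\le\frac{D}{16e(n-1)}.$$
Conversely, take $\rho=\beta$ with $\sigma=1/(2n)$. Then $\omega^{n-1}\to1/e$, and (3.7) gives $E^{\rm s}_{2n}\ge(1-o(1))D/(16en)$. Odd $N$ are covered by monotonicity in $N$. □

*Remark 3.7.* The lower bound needs both unequal loads and a nonlinear $M$. If $f=g$, the solution of (2.4) is $x=y=J_1f$. If the graph of $M$ is a linear subspace, put $k=1/\rho+1/\beta-1$. Subtracting the two inclusions, after dividing them by $\rho$ and $\beta$, gives
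$$x-y=J_{1/k}\bigl((f-g)/k\bigr).$$
The first inclusion then gives $x=J_1\bigl(f-p(x-y)/\rho\bigr)$. So two calls suffice, whatever the step sizes.

We now turn to general $A$ and assume (2.2). Put
$$\nu=\sqrt{\mu(\rho+\beta)},\qquad\delta=1-\frac L2\sqrt{\frac{\rho+\beta}{\mu}}\in(0,1),\qquad\Lambda_0=\frac{\rho\beta D}{(\rho+\beta)\nu}.$$
Then $\nu\le2$ and $(\rho+\beta)L\le2\nu$. Let $x^*$ solve the *averaged problem*
$$\bar f\in Ax^*+Mx^*,\qquad\bar f=\frac{\rho f+\beta g}{\rho+\beta}.$$
For $z=(x,y,\zeta)\in H^3$, put $r=x-y-\nu\zeta$ and
$$Gz=\begin{pmatrix}\rho\bigl(A(x-\nu\zeta)-f\bigr)+\nu\zeta+\nu^2r\\\beta\bigl(A(y+\nu\zeta)-g\bigr)-\nu\zeta-\nu^2r\\-\nu(1+\nu^2)r\end{pmatrix},\qquad Bz=\rho Mx\times\beta My\times\{0\}.$$

**LEMMA 3.8.** *The mapping $G$ is $\delta\nu^2/9$-strongly monotone and $20\nu$-Lipschitz. The zero of $G+B$ is $z^*=(x,y,(x-y)/\nu)$, where $(x,y)$ solves (2.1), and*
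$$\|z^*-(x^*,x^*,0)\|\le9\Lambda_0/\delta.\tag{3.8}$$

*Proof.* The third component of $0\in(G+B)z$ says that $r=0$. The first two components then become (2.1).

Let $\Delta z=(u,v,\zeta)$ be the difference of two points of $H^3$, and let $\Delta G$ be the difference of their images. Put
$$d=\nu\zeta,\quad r=u-v-d,\quad X=\|u-d\|,\quad Y=\|v+d\|.$$
Let $a_1,a_2$ be the differences of the values of $A$ in the first two components. Expanding gives
$$\langle\Delta G,\Delta z\rangle=\rho\langle a_1,u\rangle+\beta\langle a_2,v\rangle+\|d\|^2+\nu^2\|r\|^2.$$
Here $\langle a_1,u\rangle\ge\mu X^2-LX\|d\|$ and $\langle a_2,v\rangle\ge\mu Y^2-LY\|d\|$.

Put $Z^2=\mu(\rho X^2+\beta Y^2)$ and $W=\min\{X,Y\}$. Then $Z\ge\nu W$, and the Cauchy–Schwarz inequality gives $L(\rho X+\beta Y)\le2(1-\delta)Z$. Hence
$$\langle\Delta G,\Delta z\rangle\ge\delta(Z^2+\|d\|^2)+\nu^2\|r\|^2\ge\delta\nu^2(W^2+\|\zeta\|^2+\|r\|^2).$$
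One of $\|u\|,\|v\|$ is at most $W+2\|\zeta\|$, and the other is at most $W+\|r\|$. So $\|\Delta z\|^2\le9(W^2+\|\zeta\|^2+\|r\|^2)$, which proves strong monotonicity.

Next, $X,Y\le\sqrt5\|\Delta z\|$ and $\|r\|\le\sqrt6\|\Delta z\|$. Estimating separately the terms in $A$, $\zeta$, and $r$ yields
$$\|\Delta G\|\le\bigl(2\sqrt5+\sqrt2+\sqrt{198}\bigr)\nu\|\Delta z\|\le20\nu\|\Delta z\|.$$

Finally, let $z_0=(x^*,x^*,0)$ and $c=\rho\beta(f-g)/(\rho+\beta)$. Then $(-c,c,0)\in(G+B)z_0$, so
$$\frac{\delta\nu^2}{9}\|z^*-z_0\|^2\le\langle c,x-y\rangle\le\nu\|c\|\,\|z^*-z_0\|.$$
Since $\|c\|=\nu\Lambda_0$, this is (3.8). □

**Algorithm 3.9.** Let $\varepsilon>0$, and let $x_0$ and $R\ge\|x_0-x^*\|$ be given.

1. Apply (2.5) to $A-\bar f$ and $M$, starting at $x_0$, until Lemma 2.2 guarantees a point $\tilde x$ with $\|\tilde x-x^*\|\le\varepsilon/4$.
2. Apply (2.5) to $G$ and $B$, starting at $(\tilde x,\tilde x,0)$, until Lemmas 2.2 and 3.8 guarantee distance at most $\varepsilon$ from $z^*$. Return the first two components.

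**THEOREM 3.10.** *Let $\varepsilon>0$ and write $\log_+=\max\{\log,0\}$.*

(a) *Under (2.2), Algorithm 3.9 has error at most $\varepsilon$. Its number of calls and evaluations of $A$ is*
$$O\Bigl(1+\frac L\mu\log_+\frac{4R}{\varepsilon}+\frac1{\delta\nu}\log_+\frac{18\Lambda_0}{\delta\varepsilon}\Bigr),$$
*with an absolute implied constant.*

(b) *Let $H$ be infinite-dimensional, $f\ne g$, and $\nu^2\le1/2$. A method that has error at most $\varepsilon$ for $A=\mu I$ and every simplex needs at least*
$$\frac1{2\nu}\log\frac{\Lambda_0}{12\varepsilon}$$
*calls in the worst case, even if it is given $x^*$.*

*Consequently, let $H$ be infinite-dimensional and $\rho+\beta\le\mu/(2L^2)$. Over all $\mu$-strongly monotone, $L$-Lipschitz $A$ and all maximal monotone $M$, the optimal number of calls after $x^*$ is given has order $\nu^{-1}\log(\Lambda_0/\varepsilon)$ when $\varepsilon\le\Lambda_0/24$. It is zero when $\varepsilon\ge18\Lambda_0$.*

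*Proof.* (a) Lemma 2.2 gives the cost of step 1. By (3.8), step 2 starts within
$$\varepsilon/2+9\Lambda_0/\delta\le\max\{\varepsilon,18\Lambda_0/\delta\}$$
of $z^*$. Each of its iterations uses two calls and four evaluations of $A$. By Lemmas 2.2 and 3.8, each multiplies the squared distance by at most $1-\delta\nu/480$. This gives the stated count.

(b) We have $\sigma\le\nu$ and $\mu\max\{\rho,\beta\}\le\nu^2\le\min\{\nu,1/2\}$. Thus (2.3) gives $\Lambda\ge\Lambda_0/8$. Moreover,
$$\sqrt{1+\sigma}\le\frac32,\qquad\log\frac1\omega\le\frac{2\sigma}{1-\sigma^2}\le4\nu.$$
The point $x^*=P_K(\bar f/\mu)$ costs one call. So a method that is given $x^*$ and makes $N$ calls yields an ordinary method with $N+1$ calls. Apply Theorem 3.5 with $n=\lceil(N+1)/2\rceil$. Since $n-1\le N/2$, we obtain $\varepsilon\ge\Lambda_0e^{-2\nu N}/12$.

Under the last hypothesis, (2.2) holds, $\nu^2\le1/2$, and $\delta\ge1/2$. The final assertions follow from (a) with $R=0$, from (b), and from (3.8). □

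*Remark 3.11.* For small steps, the contraction estimate of [5] gives order $\nu^{-2}$ calls per digit, while the optimal order is $\nu^{-1}$. The pair $(x^*,x^*)$ solves the system with both loads moved to $\bar f$. It approximates the solution to order $\Lambda_0$, and Theorem 3.10(b) shows that improving this by a sufficiently large fixed factor already costs order $\nu^{-1}$ calls.

Our lower bounds are for deterministic methods. We have not removed the factor $\sqrt{1+\sigma}$ in (3.7), and we do not claim that the dependence on $\delta$ in Theorem 3.10(a) is optimal.
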